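Claude

*Autonomous unpublished manuscript*

UDC 519.21

# A DIRECT PROOF OF THE ORNSTEIN–UHLENBECK LIMIT FOR THE SCALAR STOCHASTIC APPROXIMATION PROCEDURE WITH MARKOV SWITCHING

A scalar continuous stochastic approximation procedure with gain $a/t$ is considered. Its smooth regression function is switched by a fast uniformly ergodic Markov process. We give a short proof of the theorem of Chabanyuk, Khimka and Chernovol: the normed procedure converges weakly on finite intervals to an Ornstein–Uhlenbeck process, provided that its non-anticipating initial values converge. The nonlinear equation is written exactly as a linear equation with a random coefficient. Its explicit solution is a continuous function of two integrals, whose limits follow from one exponential estimate for the switching process. That estimate is proved here. No limit theorem for generators or martingales enters this proof. As a supplement, under the Lyapunov and stability conditions of the theorem, the convergence of initial values is verified for the rescalings of a single trajectory.

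*Key words:* stochastic approximation procedure, Markov switching, Ornstein–Uhlenbeck process, weak convergence, variation of constants.

## 1. Introduction

Asymptotic normality of stochastic approximation with Brownian perturbation is treated in [12]. Regression functions driven by a Markov process were studied in [4], for convergence to the root, and in [5, 6], for fluctuations. The present note concerns Theorem 1 of [6]. There the generator of the pair formed by the procedure and the switching process is expanded in a small parameter. A singular perturbation problem is then solved, and weak convergence is drawn from the model limit theorem of [10].

The main obstacle is that the slope of the regression function oscillates rapidly and multiplies the unknown solution. In related work this product receives its own probabilistic estimate. In [1], for two-state switching near an unstable point, it is controlled by an additional martingale, and the Taylor remainder is bounded separately. In [3], for a much wider class of discrete procedures, a Poisson equation depending on the iterate is combined with moment bounds for the iterates.

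Here the oscillating slope and the nonlinearity are both kept in the integrating factor, where only their time integral matters. The product with the solution needs no probabilistic estimate, and the theorem needs no moment bound for the procedure. The only moments computed in its proof are those of integrals of the switching process.

The ingredients have known origins. Absorbing the nonlinearity into a random coefficient is a classical device; see Fabian [7]. The closest earlier idea is Walk's treatment of discrete procedures, in which limit theorems for the noise are carried through a linear recursion [14, 15]; see also [11]. Lemma 3 below is a simple continuous-time form of this idea. Random integrating factors are used for linear Markov-modulated equations in [8], together with the martingale central limit theorem. Lemma 4 is a version of the invariance principle for Markov processes [2]. We prove it by truncating the eigenfunction expansion that underlies Nagaev's method [13]. The contribution of this note is the short and complete proof obtained by combining these ideas.

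Section 2 fixes the model and the notation. Section 3 states the theorem and a corollary about a single trajectory. Section 4 contains two lemmas and the proofs.

## 2. Problem formulation

Let $x(t)$, $t\ge0$, be a non-explosive jump process in $(X,\mathbf X)$, Markov with respect to a filtration $(\mathcal F_t)$, with an arbitrary initial law and generator
$$\mathbf Q\varphi(x)=q(x)\int_XP(x,dy)[\varphi(y)-\varphi(x)].$$
It is assumed uniformly ergodic, with stationary distribution $\pi$. Write $\pi(f)=\int f\,d\pi$, and let $\mathfrak B(X)$ be the space of bounded measurable functions. Ergodicity is used only through the potential $\mathbf R_0$, a bounded operator in $\mathfrak B(X)$ satisfying
$$\mathbf Q\mathbf R_0f=f-\pi(f).$$

For $a>0$ and $x^\varepsilon_t=x(t/\varepsilon^2)$, the procedure and the normed procedure are defined by
$$\frac{du^\varepsilon(t)}{dt}=\frac at\,C(u^\varepsilon(t),x_t^\varepsilon),\qquad u^\varepsilon(t)\in\mathbb R,\tag{1}$$
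$$v^\varepsilon(t)=\frac{\sqrt t}{\varepsilon}\,u^\varepsilon(t),\qquad t\ge t_0>0.\tag{2}$$

The regression function $C(u,x)$ is measurable and of class $C^2$ in $u$. Its second derivative is globally Lipschitz in $u$, with one constant for all $x$. Put
$$C(u)=\pi(C(u,\cdot)),\qquad \tilde C(u,x)=C(u)-C(u,x),$$
$$C_0(x)=C(0,x),\qquad C_1(x)=C'_u(0,x).$$
The root of the averaged function is at the origin, so $\pi(C_0)=0$. A Lyapunov function means a function $V\in C^2(\mathbb R)$ with $V(0)=0$, $V(u)>0$ for $u\neq0$, and $V(u)\to\infty$ as $|u|\to\infty$.

The space of continuous functions on $[t_0,T]$ is denoted by $\mathcal C$, and the supremum norm by $\|\cdot\|$. The letter $K$ stands for non-random constants independent of $\varepsilon$.

## 3. Asymptotic normality

**Theorem 1** (cf. [6, Theorem 1]). *Suppose that, for some Lyapunov function $V$ and all $u,x$,*

*C1:* $C(u)V'(u)\le-c_0V(u)$, $c_0>0$;

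*C2:* $|\tilde C(u,x)V'(u)|\le c_1(1+V(u))$;

*C3:* $|C(u,x)\mathbf R_0[\tilde C(u,x)V'(u)]'_u|\le c_2(1+V(u))$.

*Suppose also that*

*D1:* $\rho^2=-2\pi(C_0\mathbf R_0C_0)>0$;

*D2:* $c=-\pi(C_1)>0$;

*D3:* $b=ac-1/2>0$.

*Let the initial values $v^\varepsilon(t_0)$ be $\mathcal F_{t_0/\varepsilon^2}$-measurable and converge in law to $\zeta_0$. Then for every $T>t_0$*
$$v^\varepsilon\Rightarrow\zeta\quad\text{in }\mathcal C,\qquad\varepsilon\to0,\tag{3}$$
*where $\zeta$ is the Ornstein–Uhlenbeck process with $\zeta(t_0)=\zeta_0$ and generator $t^{-1}\mathbf L$,*
$$\mathbf L\varphi(v)=\frac{\sigma^2}2\varphi''(v)-bv\varphi'(v),\qquad\sigma=a\rho .$$

**Remark 3.1.** Initial values are left implicit in [6]. Their convergence is necessary, since it is the statement (3) at time $t_0$; it fails, for example, if $u^\varepsilon(t_0)=1$. The measurability assumption says that they do not anticipate the switching.

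**Remark 3.2.** The hypotheses imply that
$$C,\ C'_u,\ C''_{uu}\ \text{ are bounded on }[-r,r]\times X\text{ for each }r.\tag{4}$$
Indeed, C1 gives $V'(u)\ne0$ for $u\ne0$, so C2 makes $C(u,\cdot)$ bounded for $u=1,2,3$. By the Lipschitz condition, the quadratic Taylor polynomial of $C(\cdot,x)$ at $0$ is bounded at these three points, uniformly in $x$. Its coefficients are therefore bounded, and (4) follows.

Moreover, C1 and C2 give $\frac d{dt}V(u^\varepsilon)\le ac_1(1+V(u^\varepsilon))/t$, so solutions do not explode. The proof of Theorem 1 makes no other use of C1–C3.

One can also read (2) as a rescaling of one trajectory, as suggested by [6, Remark 2.1]. If $U$ solves (1) with $\varepsilon=1$, then $u^\varepsilon(t)=U(t/\varepsilon^2)$ solves (1). In this reading the convergence of initial values is automatic.

**Corollary 2.** *Assume C1–C3 and D1–D3. Let $U$ solve (1) with $\varepsilon=1$, starting from any non-random point at a time $s_0>0$. Then*
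$$\sqrt t\,U(t)\Rightarrow N(0,\sigma_0^2),\quad t\to\infty,\qquad\sigma_0^2=\sigma^2/(2b).$$
*Consequently, for $u^\varepsilon(t)=U(t/\varepsilon^2)$, the convergence (3) holds for all $0<t_0<T$, with $\zeta_0\sim N(0,\sigma_0^2)$.*

## 4. Properties of the normed procedure

Introduce the secant slope $k(u,x)=\int_0^1C'_u(\theta u,x)\,d\theta$. Then
$$C(u,x)=C_0(x)+k(u,x)u,\qquad |k(u,x)-C_1(x)|\le K|u|\ \text{ for }|u|\le1.\tag{5}$$
By (1), the function $z^\varepsilon(t)=\sqrt t\,v^\varepsilon(t)=tu^\varepsilon(t)/\varepsilon$ satisfies the exact equation
$$\frac{dz^\varepsilon}{dt}=\frac a\varepsilon\,C_0(x^\varepsilon_t)+\frac{1+ak(u^\varepsilon(t),x^\varepsilon_t)}{t}\,z^\varepsilon.\tag{6}$$
We treat (6) as a linear equation. The first lemma solves it, and the second supplies the limits of its two inputs.

**Lemma 3.** *Let $\mathcal A_M\subset\mathcal C$ consist of the functions that vanish at $t_0$ and have Lipschitz constant at most $M$. For $w\in\mathcal C$ and $A\in\mathcal A_M$, the equation $z(t)=w(t)+\int_{t_0}^tz\,dA$ has the unique continuous solution*
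$$F(w,A)(t)=w(t)+\int_{t_0}^te^{A(t)-A(s)}A'(s)w(s)\,ds.\tag{7}$$
*It satisfies $\|F(w,A)\|\le e^{MT}\|w\|$, and $F:\mathcal C\times\mathcal A_M\to\mathcal C$ is continuous in the supremum norms.*

*Proof.* The difference $y=z-w$ solves $y'=A'y+A'w$ with $y(t_0)=0$. This gives (7), and the bound follows from $|A'|\le M$. If $w$ is continuously differentiable, then
$$F(w,A)(t)=e^{A(t)}\Big[w(t_0)+\int_{t_0}^te^{-A(s)}w'(s)\,ds\Big],$$
which is continuous in $A$. Such $w$ are dense in $\mathcal C$, and $F$ is linear in $w$ with a bound independent of $A$. Hence $F$ is jointly continuous. □

Besides Dynkin's formula and the continuous mapping and Slutsky theorems, we use two textbook facts (see [9] for background).

- *Kolmogorov's criterion.* Continuous processes with $W(t_0)=0$ and a common bound $E|W(t)-W(s)|^4\le K|t-s|^2$ form a tight family in $\mathcal C$.
- *Continuity theorem.* Random vectors converge in law to a Gaussian vector if their moment generating functions converge pointwise to that of this vector.

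**Lemma 4.** *Let $f\in\mathfrak B(X)$ and $\pi(f)=0$. Put*
$$\rho_f^2=-2\pi(f\mathbf R_0f),\qquad S(t)=\int_0^tf(x(s))\,ds,\qquad W^\varepsilon_f(t)=\frac1\varepsilon\int_{t_0}^tf(x^\varepsilon_s)\,ds.$$
*Then $\rho_f^2\ge0$ and*
$$E_xS(t)^4\le Kt^2,\qquad x\in X,\ t\ge0.\tag{8}$$
*If $\xi^\varepsilon$ is $\mathcal F_{t_0/\varepsilon^2}$-measurable and $\xi^\varepsilon\Rightarrow\xi$, then $(\xi^\varepsilon,W^\varepsilon_f)\Rightarrow(\xi,\rho_fB)$ in $\mathbb R\times\mathcal C$. Here $B$ is a standard Brownian motion with $B(t_0)=0$, independent of $\xi$.*

*Proof.* Put $h_1=-\mathbf R_0f$, $h_2=-\mathbf R_0(fh_1)$ and $g=1+\lambda h_1+\lambda^2h_2$. Since $\mathbf Qh_1=-f$ and $\mathbf Qh_2=\rho_f^2/2-fh_1$,
$$\mathbf Qg+\lambda fg=\tfrac12\lambda^2\rho_f^2+\lambda^3fh_2 .$$
For real $\lambda$ with $|\lambda|\le\lambda_0$, where $\lambda_0$ is small, we have $g=e^{O(|\lambda|)}$. The right side is then $(\frac12\lambda^2\rho_f^2+O(|\lambda|^3))g$, uniformly on $X$. By Dynkin's formula, $m(t)=E_x[e^{\lambda S(t)}g(x(t))]$ satisfies
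$$m'(t)=E_x\big[e^{\lambda S(t)}(\mathbf Qg+\lambda fg)(x(t))\big]=\big(\tfrac12\lambda^2\rho_f^2+O(|\lambda|^3)\big)m(t).$$
Integrating, and using $g=e^{O(|\lambda|)}$ again, we obtain
$$E_xe^{\lambda S(t)}=\exp\big\{\tfrac12\lambda^2\rho_f^2t+O(|\lambda|+|\lambda|^3t)\big\},\tag{9}$$
uniformly in $x\in X$, $t\ge0$ and $|\lambda|\le\lambda_0$.

For $t\ge1$, the choice $\lambda=\pm\lambda_0/\sqrt t$ bounds $E_x\cosh(\lambda_0S(t)/\sqrt t)$ and gives (8). For $t\le1$, (8) follows from $|S(t)|\le\|f\|t$. By the Markov property and scaling, $E|W^\varepsilon_f(t)-W^\varepsilon_f(s)|^4\le K|t-s|^2$. Thus the family $W_f^\varepsilon$ is tight.

For fixed $\theta$ and $t_0\le s<t$, the choice $\lambda=\varepsilon\theta$ gives
$$E\big[e^{\theta(W^\varepsilon_f(t)-W^\varepsilon_f(s))}\,\big|\,\mathcal F_{s/\varepsilon^2}\big]=\exp\big\{\tfrac12\theta^2\rho_f^2(t-s)+O(\varepsilon)\big\},$$
with a non-random bound on the error. The limit must be convex in $\theta$, so $\rho_f^2\ge0$.

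Take $t_0<t_1<\dots<t_n\le T$ and a bounded continuous function $\psi>0$. Successive conditioning yields
$$E\Big[\psi(\xi^\varepsilon)\,e^{\sum_j\theta_j(W^\varepsilon_f(t_j)-W^\varepsilon_f(t_{j-1}))}\Big]\to E\psi(\xi)\;e^{\frac12\rho_f^2\sum_j\theta_j^2(t_j-t_{j-1})}.$$
Apply the continuity theorem under the probability measures proportional to $\psi(\xi^\varepsilon)\,dP$. It shows that the increments converge, jointly with $\xi^\varepsilon$, to those of $\rho_fB$ with $B$ independent of $\xi$. Together with tightness, this proves the lemma. □

**Proof of Theorem 1.** Let $\bar u=\max(-1,\min(u,1))$ and set
$$w^\varepsilon=\sqrt{t_0}\,v^\varepsilon(t_0)+aW^\varepsilon_{C_0},\qquad A^\varepsilon(t)=\int_{t_0}^t\frac{1+ak(\bar u^\varepsilon(s),x^\varepsilon_s)}s\,ds.$$
By (4), $A^\varepsilon\in\mathcal A_M$ for a non-random $M$ independent of $\varepsilon$. By Lemma 4,
$$w^\varepsilon\Rightarrow w=\sqrt{t_0}\,\zeta_0+\sigma B,$$
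with $B$ independent of $\zeta_0$.

As long as $|u^\varepsilon|$ has not exceeded $1$, equation (6) says that $z^\varepsilon=F(w^\varepsilon,A^\varepsilon)$. Lemma 3 then gives
$$|u^\varepsilon(t)|\le\delta_\varepsilon:=\varepsilon\,t_0^{-1}e^{MT}\|w^\varepsilon\|.$$
Here $\delta_\varepsilon\to0$ in probability. On the event $\{\delta_\varepsilon<1\}$, whose probability tends to one, $|u^\varepsilon|$ starts below $1$ and cannot reach $1$. So on this event both the identity and the bound hold throughout $[t_0,T]$.

Put $A(t)=(1-ac)\ln(t/t_0)$. On the same event, (5) gives
$$A^\varepsilon(t)-A(t)=a\varepsilon\int_{t_0}^t\frac{dW^\varepsilon_{C_1+c}(s)}s+O(\delta_\varepsilon).$$
Integration by parts yields $\|A^\varepsilon-A\|\le K(\varepsilon\|W^\varepsilon_{C_1+c}\|+\delta_\varepsilon)$. This tends to zero in probability, by Lemma 4 with $f=C_1+c$.

Hence $(w^\varepsilon,A^\varepsilon)\Rightarrow(w,A)$, and the continuity of $F$ gives $z^\varepsilon\Rightarrow z=F(w,A)$. By the definition of $F$,
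$$dz=\frac{1-ac}t\,z\,dt+\sigma\,dB.$$
Therefore $v^\varepsilon\Rightarrow\zeta=z/\sqrt t$, where
$$d\zeta=-\frac bt\,\zeta\,dt+\frac\sigma{\sqrt t}\,dB,\qquad\zeta(t_0)=\zeta_0.\tag{10}$$
This is the diffusion with generator $t^{-1}\mathbf L$. □

The theorem is now proved, and the proof applies equally along any sequence $\varepsilon_n\to0$. The rest of this section concerns only the supplement on infinite time, where the Lyapunov function and the sign of $b$ are needed.

**Proof of Corollary 2.** Write $\eta(t)=\sqrt t\,U(t)$, so that $v^\varepsilon(t)=\eta(t/\varepsilon^2)$.

*Convergence to the root.* This is the subject of [4]; we include the usual perturbed Lyapunov argument. Let
$$V_1=\mathbf R_0[\tilde CV'],\qquad\Phi(t,u,x)=V(u)+\frac{aV_1(u,x)+H}t,$$
where $H$ is a constant. By C2 and C3, $|V_1|+|C(u,x)\partial_uV_1|\le K(1+V)$. Fix $H$ large. For $t\ge t_1$, with $t_1\ge s_0$ large enough, we have $\Phi\ge0$ and, by C1,
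$$\Big(\partial_t+\mathbf Q+\frac atC(u,x)\partial_u\Big)\Phi\le\frac atC(u)V'+\frac{K(1+V)-H}{t^2}\le-\frac{ac_0}{2t}V.$$
By Remark 3.2, $U$ has a non-random bound on each finite interval. Thus
$$\Phi(t,U(t),x(t))+\frac{ac_0}2\int_{t_1}^tV(U(s))\frac{ds}s$$
is a nonnegative supermartingale, and it converges almost surely. Its second term increases, so both terms converge. Since $\Phi=V+O((1+V)/t)$, the function $V(U(t))$ has a limit. Convergence of the integral forces this limit to be zero. Hence $U(t)\to0$ almost surely.

*Tightness of $\eta$.* Put $\kappa(t)=t^{-1}\int_{s_0}^t[1+ak(U(s),x(s))]\,ds$. Estimate (8) gives $\sum_nE(S(n)/n)^4<\infty$. Since $S$ is Lipschitz, $S(t)/t\to0$ almost surely. With $f=C_1+c$ and (5), this shows that $\kappa(t)\to1-ac=1/2-b$.

By (6) with $\varepsilon=1$, the function $tU(t)$ is given by (7) with initial time $s_0$ and
$$w(t)=s_0U(s_0)+a\int_{s_0}^tC_0(x(s))\,ds,\qquad A(t)=\kappa(t)+\int_{s_0}^t\kappa(s)\frac{ds}s.$$
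Indeed, $sA'(s)=1+ak(U(s),x(s))$, and this quantity is bounded on almost every path. Fix $\gamma\in(1/2-b,1/2)$. There is an almost surely finite $\Gamma$ such that $e^{A(t)-A(s)}|A'(s)|\le\Gamma(t/s)^\gamma/s$ for all $t\ge s\ge s_0$. Therefore
$$|\eta(t)|\le t^{-1/2}|w(t)|+\Gamma\,t^{\gamma-1/2}\int_{s_0}^ts^{-\gamma-1}|w(s)|\,ds.$$
By (8), $E|w(s)|\le K\sqrt s$. So the first term and the factor multiplying $\Gamma$ have bounded expectations, and the family $\{\eta(t)\}$ is tight.

*Identification of the limit.* Suppose that $\eta(t_n)\Rightarrow\mu$ with $t_n\to\infty$. Fix $T>1$ and pass to a subsequence along which $\eta(t_n/T)\Rightarrow\xi_T$. Apply Theorem 1 on $[1,T]$ with $\varepsilon_n^2=T/t_n$. Solving (10), we find that $\mu$ is the law of
$$T^{-b}\xi_T+\sigma T^{-b}\int_1^Ts^{b-1/2}\,dB(s).$$
The second term has law $N(0,\sigma_0^2(1-T^{-2b}))$. The laws of the $\xi_T$ are limit points of one tight family, so the first term tends to zero in probability as $T\to\infty$. Thus $\mu=N(0,\sigma_0^2)$, which proves the first assertion. The second follows from Theorem 1, because $v^\varepsilon(t_0)=\eta(t_0/\varepsilon^2)$. □

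## 5. Conclusion

For the scalar procedure (1) with convergent non-anticipating normed initial values, the Ornstein–Uhlenbeck limit follows from the solution formula (7) and the estimate (9). The argument on a finite interval is local at the root: it rests on the bounds (4) and the balance condition $\pi(C_0)=0$. The Lyapunov conditions and the inequality $b>0$ do their main work on infinite time, where they give the limit law $N(0,\sigma^2/(2b))$ for a single trajectory.

## References

1. *Bakhtin Y., Gaál A.* Exit time asymptotics for dynamical systems with fast random switching near an unstable equilibrium. – arXiv:1901.05513.
2. *Bhattacharya R. N.* On the functional central limit theorem and the law of the iterated logarithm for Markov processes // Z. Wahrsch. Verw. Gebiete. – 1982. – Vol. 60. – P. 185–201.
3. *Borkar V., Chen S., Devraj A., Kontoyiannis I., Meyn S.* The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. – arXiv:2110.14427.
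4. *Chabanyuk Ya. M.* Stochastic approximation procedure in the Markov ergodic medium // Matematychni Studii. – 2004. – Vol. 21, No 1. – P. 81–86.
5. *Chabanyuk Ya. M.* Asymptotic normality for a continuous procedure of stochastic approximation in a Markov medium // Dopov. Nats. Akad. Nauk Ukr. – 2004. – No 5. – P. 37–45.
6. *Chabanyuk Y., Khimka U., Chernovol N.* Convergence of the stochastic approximation procedure to the Ornstein–Uhlenbeck process. – 2019.
7. *Fabian V.* On asymptotic normality in stochastic approximation // Ann. Math. Statist. – 1968. – Vol. 39. – P. 1327–1332.
8. *Huang G., Jansen M., Mandjes M., Spreij P., De Turck K.* Markov-modulated Ornstein–Uhlenbeck processes. – arXiv:1412.7952.
9. *Kallenberg O.* Foundations of Modern Probability. 2nd ed. – New York: Springer, 2002.
10. *Korolyuk V. S., Limnios N.* Stochastic Systems in Merging Phase Space. – World Scientific, 2005.
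11. *Ljung L., Pflug G., Walk H.* Stochastic Approximation and Optimization of Random Systems. – Basel: Birkhäuser, 1992.
12. *Nevelson M. B., Khasminskii R. Z.* Stochastic Approximation and Recursive Estimation. – Moscow: Nauka, 1972.
13. *Nagaev S. V.* Some limit theorems for stationary Markov chains // Theory Probab. Appl. – 1957. – Vol. 2. – P. 378–406.
14. *Walk H.* An invariance principle for the Robbins–Monro process in a Hilbert space // Z. Wahrsch. Verw. Gebiete. – 1977. – Vol. 39. – P. 135–150.
15. *Walk H.* Limit behaviour of stochastic approximation processes // Statistics & Decisions. – 1988. – Vol. 6. – P. 109–128.
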